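# Prescribed performance of non-Lipschitz strict-feedback systems with quantized states: a short proof by monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Huang, Wen, Zhou and Huang showed that a controller without barrier functions achieves prescribed transient performance from quantized states. Their theorem concerns strict-feedback systems with continuous nonlinearities, known bounding functions and uniformly bounded quantization error. The gains depend on the quantized initial state. We give a short proof of this theorem for the same controller. Each stage of the controller is monotone, so each quantized error lies between two continuous envelopes. The lower envelope cannot rise to a fixed positive level, and the upper envelope cannot fall to the opposite level. No Lyapunov function, $W$-function or estimate of the propagated quantization error is needed, and the upper bounds on the nonlinear gains disappear. The same argument gives tracking from quantized states when the control coefficients are uncertain, with known bounds and a positive lower bound.

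## I. Introduction

Prescribed performance control keeps the output of an uncertain system in a tube specified in advance. The standard designs [2], [3] use barrier functions, which become singular on the boundary of the tube. They are difficult to combine with state quantization, because a jump in a measurement may carry an error across that boundary.

Imperfect measurements have also been studied without transient specifications. Freeman and Kokotović [4] treated state measurement disturbances, and Zhou, Wen, Wang and Yang [5] developed adaptive backstepping with quantized states. Liu, Jiang and Hill [6], [7] covered the possible values of the quantized virtual controls by set-valued maps. They then transformed the closed loop into input-to-state stable subsystems and applied a cyclic-small-gain theorem.

Liu, Huang, Wen, Zhou and Huang [1] obtained prescribed performance from quantized states without a global Lipschitz condition. Their method is called barrier function-free prescribed performance control (BFPPC). The proof of their main result, [1, Theorem 1], is the only one known to us. It compares the implemented controller with a copy driven by exact states. It uses $n$ Lyapunov functions, majorants called $W$-functions, a separation lemma, an inequality for differences of powers, and a recursive estimate of the gap between the two controllers. Since that gap grows with the gains, the proof imposes coupled parameter conditions [1, (39)], including upper bounds on the nonlinear gains.

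This note avoids estimating the gap. Its contributions are as follows.

1) Theorem 1 of [1] is proved under its original assumptions from one order relation and one first-exit argument. The only results invoked are the local existence theorems of Peano and Filippov.

2) The nonlinear gains may be arbitrary positive numbers, and each linear gain has to satisfy a single lower bound. Sliding solutions and existence for all time are covered.

3) For uncertain control coefficients with known bounds and a positive lower bound, the same proof extends the tracking result [1, Theorem 2] from exact to quantized states.

The controller and the idea of choosing gains on a compact invariant set come from [1]. Enclosing all possible virtual controls is the idea of [6], [7], and our envelopes describe the endpoints of such an enclosure. First-exit arguments are classical; see [8] for one in prescribed performance control with exact states. What we add is that, for the controller of [1], one-sided bounds on the envelopes define an invariant set directly, with no small-gain analysis.

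## II. BFPPC with quantized states

### A. Problem statement and preliminaries

The plant is

$$\dot x_i=f_i(\bar x_i)+x_{i+1},\quad i=1,\dots,n,\qquad x_{n+1}:=u,\qquad y=x_1, \tag{1}$$

where $\bar x_i=(x_1,\dots,x_i)$.

*Assumption 1:* Each $f_i$ is continuous, and $|f_i|\le f_i^*$ for a known, locally bounded function $f_i^*$.

Local boundedness is implicit in [1, (18)]. It does not restrict the plant, since $f_i^*=|f_i|$ is admissible.

*Assumption 2:* The controller receives only the quantized states $q(x_i)$, and

$$|q(x_i)-x_i|\le\delta_0 \tag{2}$$

for a known constant $\delta_0$. The quantizer is either a Borel function or hysteretic. A hysteretic quantizer holds its value until its input reaches a threshold, and the input must travel at least a fixed positive distance between successive switchings.

This includes the uniform, logarithmic-uniform and hysteresis-uniform quantizers considered in [1]. Our estimates use only (2).

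A *solution* is a locally absolutely continuous function that satisfies the closed-loop equations almost everywhere. For a memoryless quantizer we also admit Filippov solutions, so $u$ may be a convex combination of limiting values of the feedback. Filippov's theorem states that a measurable, locally bounded vector field has a local Filippov solution through every initial point [9, §7].

The *global barrier-function-free prescribed performance control (GBPPC) problem* of [1] is the following. Given any initial state, find a controller without barrier functions that keeps all signals bounded and confines $y$ to a tube with assigned convergence rate and overshoot.

### B. Controller design

Fix $t_s>0$ and take the performance function

$$\rho(t)=\begin{cases}\tfrac12\big(1+\cos(t/t_s)\big),&0\le t<\pi t_s,\\ 0,&t\ge\pi t_s.\end{cases}$$

It is $C^1$, with $\rho(0)=1$, $0\le\rho\le1$ and $|\dot\rho|\le\rho_M:=1/(2t_s)$. Write $a_i=q(x_i(0))$ for $i\le n$, and $a_{n+1}=0$. Put

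$$\phi_i(s)=\gamma_iH_is+c_is^{N_i},\qquad i=1,\dots,n, \tag{3}$$

where $\gamma_i,H_i,c_i>0$ and $N_i>1$ is odd. Each $\phi_i$ is odd and increasing. We set $\phi_0\equiv0$, and all other quantities with index $i=0$ in the recursions below are zero. The controller of [1, (6)–(10)] is

$$e_i^{(q)}=q(x_i)-\rho a_i+\phi_{i-1}\big(e_{i-1}^{(q)}\big),\qquad \alpha_i^{(q)}=-\phi_i\big(e_i^{(q)}\big),\qquad u=\alpha_n^{(q)}. \tag{4}$$

In [1], $H_i$ is a design function of $\rho(t)$ whose existence is part of the theorem. We show that constants suffice.

### C. Main results

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $\varepsilon>0$, any $c_i>0$, any odd $N_i>1$ and any $\gamma_i\ge1/\varepsilon$. There are constants $H_i>0$, depending only on these parameters, $\delta_0$, $\rho_M$, the functions $f_j^*$ and the measured values $a_j$, such that the closed loop (1), (4) has the following properties.*

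*1) Solutions exist, every solution extends to $[0,\infty)$, and the signals $x_i$, $e_i^{(q)}$, $\alpha_i^{(q)}$, $u$ are bounded.*

*2) Every solution satisfies $|x_1(t)-\rho(t)a_1|<\delta_0+\varepsilon$ for all $t\ge0$. In particular, for any constant $\delta_M\ge(1+\rho(t))\delta_0$,*

$$\rho(t)x_1(0)-\delta_M-\varepsilon\le x_1(t)\le\rho(t)x_1(0)+\delta_M+\varepsilon. \tag{5}$$

*Thus the GBPPC problem for (1) is solved.*

*Proof.* **Step 1: Envelopes.** Let $z_i=x_i-\rho a_i$, so that $z_{n+1}=u$. Define

$$e_i^\pm=z_i\pm\delta_0+\phi_{i-1}(e_{i-1}^\pm),\qquad i=1,\dots,n. \tag{6}$$

These are $C^1$ functions of $\bar z_i$. Since each $\phi_i$ is increasing, (2) and induction give

$$e_i^-\le e_i^{(q)}\le e_i^+,\qquad\text{and hence}\qquad -\phi_n(e_n^+)\le u\le-\phi_n(e_n^-). \tag{7}$$

The bounds on $u$ are continuous in $(t,x)$, so they also hold along Filippov solutions.

We will show that the following $2n$ inequalities are preserved:

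$$e_i^-\le\varepsilon,\qquad e_i^+\ge-\varepsilon,\qquad i=1,\dots,n. \tag{8}$$

By (6), the $i$-th pair is equivalent to

$$-\varepsilon-\delta_0-\phi_{i-1}(e_{i-1}^+)\le z_i\le\varepsilon+\delta_0-\phi_{i-1}(e_{i-1}^-). \tag{9}$$

By (7), inequality (9) holds automatically for $i=n+1$.

Let $\Omega_i$ be the set of $\bar z_i$ satisfying the first $i$ pairs in (8). Since (9) places $z_i$ between two continuous functions of $\bar z_{i-1}$, each $\Omega_i$ is compact by induction. Its definition involves only $\phi_1,\dots,\phi_{i-1}$.

**Step 2: Gains.** Differentiating (6) along (1) gives $\dot e_i^\pm=z_{i+1}+w_i^\pm$, where

$$w_i^\pm=f_i(\bar x_i)+\rho a_{i+1}-\dot\rho a_i+\phi_{i-1}'(e_{i-1}^\pm)\,(z_i+w_{i-1}^\pm). \tag{10}$$

Thus $w_i^\pm$ is a function of $(t,\bar z_i)$, and it too involves only $\phi_1,\dots,\phi_{i-1}$.

Suppose these $i-1$ functions have been chosen. Compactness of $\Omega_i$, Assumption 1 and the bounds on $\rho$ and $\dot\rho$ give a constant $W_i$, determined by the known data, with $|w_i^\pm|\le W_i$ on $[0,\infty)\times\Omega_i$. Choose

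$$H_i\ge W_i+\varepsilon+\delta_0. \tag{11}$$

This fixes $\phi_1,\dots,\phi_n$ in turn. Since $\gamma_i\varepsilon\ge1$ and $c_i>0$, we have $\phi_i(\varepsilon)>H_i$.

Now insert (9), with index $i+1$, into $\dot e_i^\pm=z_{i+1}+w_i^\pm$. At almost every time at which (8) holds, we obtain

$$\dot e_i^-\le H_i-\phi_i(e_i^-),\qquad \dot e_i^+\ge-H_i-\phi_i(e_i^+),\qquad i=1,\dots,n. \tag{12}$$

**Step 3: Invariance.** Consider any solution. At $t=0$ all $e_i^{(q)}$ vanish, so by (7) all inequalities in (8) are strict. Suppose one of them first becomes an equality at a time $\tau>0$. Then (12) holds almost everywhere on $[0,\tau]$.

If $e_i^-(\tau)=\varepsilon$, then $H_i-\phi_i(e_i^-)$ is negative on some interval $[\tau-h,\tau]$, by continuity. Integrating (12) gives $e_i^-(\tau-h)>\varepsilon$, contradicting the choice of $\tau$. The case $e_i^+(\tau)=-\varepsilon$ is symmetric, because $\phi_i$ is odd. Hence (8) holds strictly for as long as the solution exists.

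The vector $\bar z_n$ therefore stays in the compact set $\Omega_n$. This bounds $x_i$ and $e_i^\pm$, and then (7) bounds $e_i^{(q)}$, $\alpha_i^{(q)}$ and $u$. The first pair in (8) gives $|x_1-\rho a_1|<\delta_0+\varepsilon$. Together with $|a_1-x_1(0)|\le\delta_0$, this yields (5).

Finally, local solutions exist by Filippov's theorem for a memoryless quantizer, and by Peano's theorem between switchings for a hysteretic one. The bounds above also bound $\dot x$. So hysteretic switchings cannot accumulate, and a solution on a finite interval $[0,T)$ has a limit at $T$ from which it can be continued. ∎

*Remark 1:* The width $e_i^+-e_i^-$ grows with the preceding gains, and no gain ever has to dominate the width that it creates. The upper bound on $z_{i+1}$ in (9) involves only $e_i^-$, which is exactly the quantity to be kept from rising. This pairing replaces the comparison estimates [1, (39)–(45)].

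*Remark 2:* Nonconstant gains can also be used. Let $H_i(\cdot)$ be any positive $C^1$ functions on $[0,1]$, and regard $\Omega_i$ as a compact set of pairs $(\rho,\bar z_i)$. Then (10) acquires the term $\gamma_{i-1}H_{i-1}'(\rho)\dot\rho\,e_{i-1}^\pm$, which is bounded on $\Omega_i$. Choose $\gamma_i$ successively so that $\gamma_i\varepsilon\min H_i\ge W_i+\varepsilon+\delta_0$. Now (12) holds with the constant $W_i+\varepsilon+\delta_0$ in place of $H_i$, and Step 3 is unchanged.

*Remark 3:* As in [1, (25), (31), (37)], the gains depend on the quantized initial state. This is unavoidable for controller (4). For $\dot x_1=u$ with fixed $\phi_1$, property 2) would bound $|u|$ independently of $x_1(0)$. Yet it requires $x_1$ to travel from $x_1(0)$ to the band $|x_1|<\delta_0+\varepsilon$ within time $\pi t_s$.

## III. BFPPC of general nonlinear systems

We next consider tracking of a reference $y_d$ by

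$$\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1},\quad i=1,\dots,n,\qquad x_{n+1}:=u,\qquad y=x_1. \tag{13}$$

*Assumption 3:* Each $g_i$ is continuous, and $0<g_m\le g_i\le g_i^*$ for a known constant $g_m$ and a known, locally bounded function $g_i^*$.

*Assumption 4:* The reference $y_d$ and the performance functions $\rho_1,\dots,\rho_n$ are $C^1$, with $\rho_i(0)=1$. These functions and their derivatives have known bounds.

### A. BFPPC controller

Set $r_1=y_d+\rho_1\,(a_1-y_d(0))$, $r_i=\rho_ia_i$ for $2\le i\le n$, and $r_{n+1}=0$. Use controller (4) with $r_i$ in place of $\rho a_i$ and with

$$\phi_i(s)=k_is+M_i\tanh(M_is/\mu_i)+c_is^{N_i}. \tag{14}$$

For exact measurements, this is the controller of [1, Section III].

### B. Main results

**Theorem 2.** *Let Assumptions 1–4 hold, with $\delta_0\ge0$. Fix $\varepsilon>0$, any $M_i,\mu_i,c_i>0$ and any odd $N_i>1$. There are gains $k_i>0$, depending only on these parameters, the known bounds and the $a_j$, such that property 1) of Theorem 1 holds for (13) under this controller, and*

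$$\big|y(t)-y_d(t)-\rho_1(t)(a_1-y_d(0))\big|<\delta_0+\varepsilon,\qquad t\ge0. \tag{15}$$

*Proof.* Put $z_i=x_i-r_i$. The functions (14) are odd, increasing and $C^1$, so Step 1 applies unchanged. Differentiation now gives $\dot e_i^\pm=g_iz_{i+1}+w_i^\pm$, where

$$w_i^\pm=f_i+g_ir_{i+1}-\dot r_i+\phi_{i-1}'(e_{i-1}^\pm)\,(g_{i-1}z_i+w_{i-1}^\pm).$$

As before, $|w_i^\pm|\le W_i$ on $[0,\infty)\times\Omega_i$, with $W_i$ determined by the known data and $\phi_1,\dots,\phi_{i-1}$. Set $H_i=W_i/g_m+\varepsilon+\delta_0$ and choose $k_i\ge H_i/\varepsilon$, so that $\phi_i(\varepsilon)>H_i$. While (8) holds, (9) and $g_i\ge g_m$ give, almost everywhere,

$$\dot e_i^-\le g_i\big(H_i-\phi_i(e_i^-)\big),\qquad \dot e_i^+\ge g_i\big(-H_i-\phi_i(e_i^+)\big).$$

The right-hand sides have the same signs as those in (12). Also $r_i(0)=a_i$, so all $e_i^{(q)}(0)$ vanish. Step 3 therefore applies, and the first pair in (8) gives (15). ∎

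Taking $\delta_0=0$ and $\varepsilon=p_1$ recovers [1, Theorem 2].

## IV. Computing BFPPC controller parameters

The constants in Theorem 1 can be made explicit. For $i=1,\dots,n$, compute

$$\begin{aligned}
Z_i&=\varepsilon+\delta_0+\phi_{i-1}(P_{i-1}),\qquad P_i=2Z_i-\varepsilon,\\
F_i&=\sup\{f_i^*(\bar x_i):\ |x_j|\le Z_j+|a_j|,\ j\le i\},\\
W_i&=F_i+|a_{i+1}|+\rho_M|a_i|+\phi_{i-1}'(P_{i-1})(Z_i+W_{i-1}),
\end{aligned}$$

and choose $H_i$ by (11) before passing to $i+1$.

To justify these formulas, argue by induction on $\Omega_i$. Inequality (9) gives $|z_i|\le Z_i$, and then (6) gives $|e_i^\pm|\le P_i$. Since $\phi_{i-1}'$ is even, nonnegative and nondecreasing on $[0,\infty)$, (10) gives $|w_i^\pm|\le W_i$.

## V. Design example

Consider the first example of [1],

$$\dot x_1=x_1^2-\sin x_1+x_2,\qquad \dot x_2=x_1x_2^2+u,\qquad x(0)=(1,0),$$

with a uniform quantizer of step $0.1$ and $t_s=1$. Then $\delta_0=0.05$, $(a_1,a_2)=(1,0)$ and $\rho_M=0.5$. Take $f_1^*=x_1^2+1$, $f_2^*=|x_1|x_2^2$, $\varepsilon=0.05$, $\gamma_i=20$, $c_i=1$ and $N_i=3$.

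The first stage gives $Z_1=0.1$, $P_1=0.15$ and $W_1=2.71$, so $H_1=3$ suffices. The second gives $Z_2<9.11$, $F_2<92$ and $W_2<802.1$, so $H_2=803$ suffices. With

$$\phi_1(s)=60s+s^3,\qquad \phi_2(s)=16060s+s^3,$$

Theorem 1 guarantees bounded signals and $|x_1(t)-\rho(t)|<0.1$ for all $t\ge0$. These are worst-case gains, and they are much larger than those used in the simulation in [1].

## VI. Conclusion

The main theorem of [1] follows from the monotonicity of its controller. Two envelopes enclose each quantized error, and one-sided bounds on them define a compact invariant set once the linear gains are chosen in order. The argument requires no upper bound on the nonlinear gains. Under Assumptions 3 and 4 it also gives tracking from quantized states.
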